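# Bayes Ratio: A Sharp Generalization Bound for Supervised Learning from Well-Trained AC-GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary-classifier GAN (AC-GAN) does not reproduce the real distribution when classes overlap, however well it is trained. We ask what this bias costs a classifier that learns from the synthetic data. We characterize the optimal generator for every weight $\alpha$ of the classification loss. At $\alpha=1$, it samples the real data with the mistakes of one classifier deleted. That classifier has at most $1.3346\ldots$ times the Bayes risk, for any number of classes. The constant is optimal, and the bound extends to imperfect generators, imperfect learners and small families of discriminators. The worst-case ratio is at most $3$ for every weight, tends to $2$ as $\alpha\to0$, and is $2^{1/\alpha}$ up to an exponentially small term for large $\alpha$. It is not monotone: it is larger at $\alpha=2$ than at $\alpha=1$.

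## 1 Introduction

Chang et al. [1] train an AC-GAN [2] on real data, fit a hypothesis $h$ to its samples, and test $h$ on real data. Their G2R bound reads

$$\epsilon_r(h)\le\epsilon_g(h)+\lambda+\tfrac12d_{h\Delta h^*}(X_g,X_r).\tag{1}$$

Here $\epsilon_r$ and $\epsilon_g$ are the real and synthetic risks, $h^*$ attains $\lambda=\min_{h'}[\epsilon_r(h')+\epsilon_g(h')]$, and the last term compares the two feature distributions. They conjecture that optimizing the AC-GAN loss reduces the last two terms, and they observe that $\lambda$ falls as the classification weight $\alpha$ grows. But Eq. (1) contains neither that loss nor $\alpha$. If the AC-GAN loss really is minimized, how good is the classifier learned from the samples?

Our contributions are as follows:

1. We characterize all optimal AC-GAN generators, for every weight and every real distribution with atomless features.
2. For $\alpha=1$, we bound the real risk by the synthetic risk, the Bayes risk and the excess generator loss. All three coefficients are optimal.
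3. We study the worst-case ratio between the real risk of the synthetic labeling function and the Bayes risk. We determine it
   - (a) over all numbers of classes, at $\alpha=1$, for $\alpha\ge3$, and in the limit $\alpha\to0$, and
   - (b) for two classes, at every $\alpha\ge1$.
4. We show that raising $\alpha$ can raise $\lambda$, even under perfect training.

## 2 Related Works

### 2.1 Bias of Auxiliary-Classifier GANs

Shu et al. [3] observe that AC-GANs under-sample points near the decision boundary, and Kaneko et al. [4] study the effect on overlapping classes. The closest results are those of Gong et al. [5] and Hou et al. [6]. The former fix the auxiliary classifier, assume equal feature distributions, and show that the best synthetic label is the classifier's most probable class. The latter compute the optimal auxiliary classifier and identify a conditional entropy penalty in the generator's objective.

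The tendency toward deterministic labels is therefore known. These works do not solve the joint problem in features and labels, and they do not bound the real risk. In particular, a generator must produce each class in its prescribed proportion. We show that this constraint moves the labels away from the most probable class.

### 2.2 Generalization Bounds

Eq. (1) refines the domain adaptation bound of [7]. Xu et al. [8] bound the utility of synthetic data through feature fidelity and the error in the label distribution. They also illustrate that deleting misclassified points can be harmless. Odunlami et al. [9] transfer learning rates assuming a shared conditional label distribution, which an optimal AC-GAN violates whenever classes overlap. All these bounds take the discrepancy between real and synthetic data as an input, whereas ours derive it from the training objective.

We borrow three ideas. Comparing a limiting risk with the Bayes risk follows Cover and Hart [10]. Small discriminator families tailored to a guarantee appear in [11, 12]. Weighted-posterior rules are known to optimize concave functions of the confusion matrix [13], and the rule in Eq. (6) is of that type.

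## 3 Supervised Learning from AC-GAN-Synthetic Data

This section states the objective and fixes notation. Logarithms are in base $2$.

### 3.1 Auxiliary-Classifier GANs

The real distribution $P$ lives on $\mathbb R^d\times\{1,\dots,K\}$. It has an atomless feature distribution $X_r$, class probabilities $\pi_y>0$, and posteriors $\eta_y(x)=P(y\mid x)$. The deterministic labels of [1] are a special case. A *generator* is any distribution $Q$ on the same space with the same class probabilities. Its feature distribution is $X_g$.

For a discriminator $s$ and an auxiliary classifier $c$, put

$$L_s=\mathbb E_P\log s(x)+\mathbb E_Q\log(1-s(x)),\qquad L_c=\mathbb E_P\log c_y(x)+\mathbb E_Q\log c_y(x).$$

As in Eq. (4) of [1], the losses for a weight $\alpha>0$ are

$$L_{dis}=-L_s-\alpha L_c\quad\text{and}\quad L_{gen}=L_s-\alpha L_c.\tag{2}$$

When $s$ and $c$ minimize $L_{dis}$, the generator pays $V(Q)=\sup_sL_s-\alpha\sup_cL_c$. We call $Q$ *optimal* if it attains $V^*=\inf V$.

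### 3.2 Method and Notations

The method has three steps.

Step 1. A generator $Q$ is trained on $P$ with the losses in Eq. (2).

Step 2. A hypothesis $h$ is trained on $Q$. Its synthetic risk is $\epsilon_g(h)=Q(h(x)\ne y)$.

Step 3. Its real risk $\epsilon_r(h)=P(h(x)\ne y)$ is compared with the Bayes risk $\epsilon^*=\mathbb E[1-\max_y\eta_y]$.

A plain $\mathbb E$ is an expectation over $X_r$, and $\mathbb E[Z;A]$ restricts it to the event $A$. For $a,b\ge0$, $t\in[0,1]$ and $\theta\ge0$, define

$$\begin{aligned}
\phi(a,b)&=(a+b)\log(a+b)-a\log a-b\log b,& G(a)&=\phi(a,1),\\
W(t,q)&=\alpha\phi(t,q)+(1-\alpha)\phi(1,q),& \psi(\theta,t)&=\sup_{q\ge0}\,[W(t,q)-\theta q].
\end{aligned}\tag{3}$$

If $t>0$ or $\alpha<1$, the equation

$$\alpha\log(1+t/q)+(1-\alpha)\log(1+1/q)=\theta\tag{4}$$

has at most one positive root (see S1.1). We denote it by $q(\theta,t)$, and write $q(\theta,t)=\infty$ if there is none. When the root $q$ exists, it is the unique maximizer in Eq. (3), and

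$$\psi(\theta,t)=\alpha t\log(1+q/t)+(1-\alpha)\log(1+q).\tag{5}$$

## 4 Bounds for Supervised Learning from AC-GAN-Synthetic Data

We first describe the optimal generators. We then treat $\alpha=1$, the weight of the original AC-GAN, and finally the other weights. The proofs are in the Supplementary Materials.

### 4.1 Optimal Generators

**Theorem 4.1.** *Optimal generators exist. A generator is optimal if and only if the following hold for some $\theta\in[0,\infty)^K$.*

1. *Its label is a function $f_g(x)$ of its features.*
2. *For $X_r$-almost every $x$, the label $y=f_g(x)$ maximizes $\psi(\theta_y,\eta_y(x))$, and the part of $X_g$ that is absolutely continuous with respect to $X_r$ has density $q(x)=q(\theta_y,\eta_y(x))\in(0,\infty)$.*
3. *$\mathbb E[q;f_g=y]=\pi_y$ whenever $\theta_y>0$.*

*A vector $\theta$ that works for one optimal generator works for all of them.*

At $\alpha=1$ the description is especially simple. Since $\psi(0,t)=\infty$ for $t>0$, every $\theta_y$ is positive. Put $R_y=2^{\theta_y}-1$. Then $q=\eta_y/R_y$ on $\{f_g=y\}$, and condition 3 says that $R_y$ is the recall of $f_g$ on class $y$. Hence

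$$f_g(x)\in\arg\max_y\ \eta_y(x)\log(1+1/R_y),\qquad Q(\,\cdot\mid y)=P(\,\cdot\mid y,\ f_g(x)=y).\tag{6}$$

Each synthetic class is the real class with the mistakes of $f_g$ deleted.

Because $a\log(1+1/a)\le1$ on $(0,1]$, Eq. (6) gives $q\ge\max_y\eta_y$. Thus $|\epsilon_r(h)-\epsilon_r(f_g)|\le\epsilon_g(h)$ for every $h$. If the hypothesis space contains $f_g$, it follows that one may take $h^*=f_g$ in Eq. (1), and $\lambda=\epsilon_r(f_g)$.

### 4.2 A Sharp Bound for Equal Weights

As [1] points out, a rich discriminator often separates real from synthetic data perfectly. We therefore ask the generator to withstand only a family with $2K$ parameters.

**Definition 4.1.** *Given $c$ and $h$, the family $\mathcal S(c,h)$ consists of the discriminators*

$$s(x)=1-\max_y z_y(x)c_y(x),\qquad z_y(x)=\begin{cases}z_y&\text{if }h(x)=y,\\ z_y'&\text{otherwise,}\end{cases}$$

*with $z,z'\in(0,1)^K$.*

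**Theorem 4.2.** *Let $\alpha=1$ and*

$$\rho_1=\max_{0<a\le1}\big[1-a+a\log(1+1/a)\big]=1.3346\ldots$$

*Let $Q$, $c$ and $h$ be arbitrary. If $L_{gen}\le V^*+\Delta$ for all $s\in\mathcal S(c,h)$, then*

$$\sqrt{\epsilon_r(h)}\le\sqrt{\epsilon_g(h)+\rho_1\epsilon^*}+\sqrt\Delta.\tag{7}$$

*None of the coefficients of $\epsilon_g(h)$, $\epsilon^*$ and $\Delta$ can be lowered, even for $K=2$.*

Taking $c$ to be the best response shows that Eq. (7) holds for every $h$ with $\Delta=V(Q)-V^*$. For an optimal generator it becomes $\epsilon_r(h)\le\epsilon_g(h)+\rho_1\epsilon^*$, with no distance term.

### 4.3 Bounds for Other Weights

**Definition 4.2.** *The Bayes ratio $\rho(\alpha)$ is the supremum of $\epsilon_r(f_g)/\epsilon^*$ over all $K$, all $P$ with $\epsilon^*>0$, and all optimal generators. Restricting to $K=2$ defines $\rho_{\rm bin}(\alpha)$.*

**Theorem 4.3.** *We have $\rho(1)=\rho_1$, and the following hold.*

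*(a) $\rho(\alpha)\le3$ for all $\alpha>0$.*

*(b) $\rho(\alpha)=2+O(\alpha)$ as $\alpha\to0$.*

*(c) For $\alpha\ge1$,*

$$\rho_{\rm bin}(\alpha)=1+\sup_{0<t<1/2}\frac{1-2t}{\max\{t,q_\alpha(t)\}}.\tag{8}$$

*Here $q_\alpha(t)=q(\theta,t)$ for the $\theta\ge0$ solving $\psi(\theta,t)=\psi(1,1-t)$, and $q_\alpha(t)=\infty$ if there is no solution.*

*(d) For $\alpha\ge3$, the equation $\psi(0,t)=\psi(1,1-t)$ has a unique root $t_\alpha\in(0,1/2)$, and*

$$\rho(\alpha)=\frac{1-t_\alpha}{t_\alpha}\in\big[2^{1/\alpha},\ 2^{1/\alpha}+(2/3)^\alpha\big].$$

The next result passes from $f_g$ to an arbitrary hypothesis.

**Proposition 4.4.** *For all $\alpha$, $Q$ and $h$,*

$$\sqrt{\epsilon_r(h)}\le\sqrt{\epsilon_g(h)}+\sqrt{\max\{3,1+\alpha\}\,\epsilon^*+\frac{V(Q)-V^*}{\min\{1,\alpha\}}}.\tag{9}$$

*If $\alpha\ge1$ and $Q$ is optimal, then also*

$$\epsilon_r(h)\le\epsilon_r(f_g)+2K^{\alpha-1}\epsilon_g(h).\tag{10}$$

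## 5 Evaluation on Solvable Examples

We examine the role of $\alpha$ through three two-class examples. Each has uniform features on a union of intervals, and all measurable hypotheses are allowed.

### 5.1 Small Weights Amplify Optimization Error

Take balanced classes with $\epsilon^*=0$. The generator that copies $X_r$ and swaps the labels has excess loss $W(1,1)-W(0,1)=2\alpha$, by Eq. (S6). Its labeling function has real risk $1$. The factor $1/\alpha$ in Eq. (9) is therefore necessary up to a constant.

This bears on the inconsistent labels that [1] reports at small $\alpha$. By Theorem 4.3(a), the minimizer of the objective cannot have grossly wrong labels when the Bayes risk is small. A generator whose loss is only slightly higher can.

### 5.2 A Larger Weight Can Increase $\lambda$

Let $\alpha=2$ and $\theta_2=\log(27/25)$. Eqs. (4) and (5) give

$$q(\theta_2,\tfrac25)=\tfrac12,\quad \psi(\theta_2,\tfrac25)=\tfrac35\log\tfrac32>0.350,\quad q(1,\tfrac35)=\tfrac{\sqrt{13}-2}5,\quad \psi(1,\tfrac35)<0.341.$$

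Hence $\psi(\theta_1,\frac35)=\psi(\theta_2,\frac25)$ for some $\theta_1\in(\theta_2,1)$. By Eq. (S5), $q_1=q(\theta_1,\frac35)$ is at most $\frac12$.

Take an interval of length $1$ with $\eta=(\frac35,\frac25)$ and an interval of length $(\frac35-\frac{q_1}5)/(q(\theta_1,1)-1)$ with $\eta=(1,0)$. Give label $2$ to four fifths of the first interval and label $1$ to everything else. With the densities of Theorem 4.1, this generator is optimal, and $\epsilon_r(f_g)=1.4\,\epsilon^*$.

Since $\frac25+\frac12>\frac35$, the function $f_g$ minimizes $\epsilon_r+\epsilon_g$ pointwise. So this distribution has $\lambda=1.4\,\epsilon^*$ at $\alpha=2$, whereas Theorem 4.2 gives $\lambda<1.335\,\epsilon^*$ at $\alpha=1$. In particular, $\rho(2)>\rho(1)$.

### 5.3 Large Weights Amplify Learning Error

Let $\eta=(\frac23,\frac13)$ on half of the data and $\eta=(\frac13,\frac23)$ on the rest. For $\alpha\ge5$, Eqs. (S2) and (S3) give $q(0,\frac23)\le\frac43(\frac45)^{\alpha-1}<1$. Theorem 4.1 then applies with $\theta=0$, the remaining mass being placed on two points. Every optimal generator thus puts all but $2(4/5)^\alpha$ of its mass on a set of real probability zero.

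Here $f_g$ is the Bayes rule. Yet a hypothesis that agrees with it only on that null set has $\epsilon_g(h)\le2(4/5)^\alpha$ and $\epsilon_r(h)=2\epsilon^*$. Exponential growth in Eq. (10) is therefore unavoidable.

## 6 Conclusion

An optimal AC-GAN loses at most a constant factor over the Bayes risk. At equal weights that factor is exactly $\rho_1$, and the guarantee is stable under both optimization error and learning error.

The results concern the population objective in Eq. (2). They do not address training dynamics, finite real samples, or variants that train the auxiliary classifier on real data alone. We have not determined $\rho(\alpha)$ exactly on $(0,1)$ or $(1,3)$. We have shown that $2\le\sup_\alpha\rho(\alpha)\le3$, and we conjecture that the supremum is $2$.

## References

[1] F.-C. Chang, H.-J. Wang, C.-N. Chou, E. Y. Chang. G2R bound: A generalization bound for supervised learning from GAN-synthetic data. arXiv:1905.12313, 2019.

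[2] A. Odena, C. Olah, J. Shlens. Conditional image synthesis with auxiliary classifier GANs. ICML, 2017.

[3] R. Shu, H. Bui, S. Ermon. AC-GAN learns a biased distribution. NIPS Workshop on Bayesian Deep Learning, 2017.

[4] T. Kaneko, Y. Ushiku, T. Harada. Class-distinct and class-mutual image generation with GANs. arXiv:1811.11163, 2018.

[5] M. Gong, Y. Xu, C. Li, K. Zhang, K. Batmanghelich. Twin auxiliary classifiers GAN. NeurIPS, 2019.

[6] L. Hou, Q. Cao, H. Shen, S. Pan, X. Li, X. Cheng. Conditional GANs with auxiliary discriminative classifier. ICML, 2022.

[7] S. Ben-David et al. A theory of learning from different domains. Machine Learning 79, 2010.

[8] S. Xu, W. W. Sun, G. Cheng. Utility theory of synthetic data generation. arXiv:2305.10015, 2023.

[9] L. Odunlami, T. Riedlinger, H. Gottschalk. When does training on synthetic data provably work? arXiv:2610.28036, 2026.

[10] T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Trans. Inf. Theory 13, 1967.

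[11] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.

[12] Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. ICLR, 2019.

[13] H. Narasimhan, H. Ramaswamy, A. Saha, S. Agarwal. Consistent multiclass algorithms for complex performance measures. ICML, 2015.

[14] A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. Pacific J. Math. 1, 1951.

[15] R. J. Aumann, M. Perles. A variational problem arising in economics. J. Math. Anal. Appl. 11, 1965.

[16] J. Lin. Divergence measures based on the Shannon entropy. IEEE Trans. Inf. Theory 37, 1991.

[17] I. Goodfellow et al. Generative adversarial nets. NIPS, 2014.

[18] M. Sion. On general minimax theorems. Pacific J. Math. 8, 1958.

## S1 Supplementary Materials

### S1.1 Preliminaries

We use two published results on atomless distributions.

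**Purification [14].** Let $\gamma(x)$ be a probability vector, and let finitely many integrable functions $Z_i$ be given. There is a labeling $f$ with $\mathbb E[Z_i;f=y]=\mathbb E[\gamma_yZ_i]$ for all $i$ and $y$.

**Existence [15].** Let $\Psi(x,\mathbf q)\ge0$ be Borel, continuous and nondecreasing in $\mathbf q\in[0,\infty)^K$, and $o(|\mathbf q|)$ uniformly in $x$. Then $\mathbb E\Psi(x,\mathbf q(x))$ attains its maximum subject to $\mathbb E\mathbf q=\pi$.

**The functions $\phi$ and $G$.** The function $\phi$ is concave, nondecreasing and homogeneous of degree one. The entropy inequality of [16] states that $\phi(a,b)\le2\sqrt{ab}$. We have $G(1)=2$ and $G'(a)=\log(1+1/a)$, and $aG'(a)$ is bounded and strictly increasing. Integrating $\frac1{1+a}\le\ln(1+\frac1a)\le\frac1a$ gives

$$\log\frac{1+b}{1+a}\le G(b)-G(a)\le\log\frac ba\qquad(0<a\le b).\tag{S1}$$

**The root of Eq. (4).** The left side of Eq. (4) is $\partial_qW$. If $t>0$ or $\alpha<1$, it tends to $\infty$ as $q\to0$ and to $0$ as $q\to\infty$. Moreover,

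$$\partial_q^2W=-\frac{t+q(1-\alpha(1-t))}{q(1+q)(t+q)\ln2}.$$

So $\partial_qW$ either decreases throughout, or decreases to a negative minimum and then increases to $0$. In both cases $\partial_qW-\theta$ is positive before $q(\theta,t)$ and negative after it.

The root exists when $\theta>0$, and it decreases in $\theta$. Where it exists and $t>0$, it is smooth, with $\partial_\theta\psi=-q$ and $\partial_t\psi=\alpha\log(1+q/t)$. We have $\psi>0$ for $t>0$, and $\psi(\theta,0)=0$ for $\alpha\ge1$. For $t>0$,

$$q(\theta,t)\le t\iff\alpha-(\alpha-1)\log(1+1/t)\le\theta,\tag{S2}$$

and likewise with strict inequalities. Eq. (4) can also be written as

$$q=2^{-\theta}(t+q)\Big(\frac{t+q}{1+q}\Big)^{\alpha-1}.\tag{S3}$$

**Comparing two labels.** Suppose that $\psi(\theta,t)\ge\psi(\theta',u)$ and $q=q(\theta,t)<\infty$. Then $W(t,q)-\theta q\ge W(u,q)-\theta'q$, that is,

$$\theta'-\theta\ge\alpha\,[G(u/q)-G(t/q)].\tag{S4}$$

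If also $0<t<u$, then

$$q(\theta,t)\ge q(\theta',u).\tag{S5}$$

To see this, note that $\theta'>0$ by Eq. (S4). Increase $\theta$ until the two values of $\psi$ agree, which can only lower $q(\theta,t)$. Now apply Eq. (S4) in both directions, and use that $G(u/q)-G(t/q)$ strictly decreases in $q$.

### S1.2 Proof of Theorem 4.1

*Proof.* Let $q_y$ be the density of the absolutely continuous part of $Q(\cdot,y)$ with respect to $X_r$. Put $\mathbf q=(q_y)$, $q=\sum_yq_y$ and $\gamma=\mathbf q/q$, with $\gamma$ an arbitrary probability vector where $q=0$. Let $\mathrm{Ent}(v)=\sum_yv_y\log(\sum_jv_j/v_y)$.

The best responses $s$ and $c$ are the source and label posteriors under $P+Q$ [17, 6]. Substituting them gives $V(Q)=\mathbb E\,\mathrm{Ent}(\eta)-J(Q)$, where

$$J(Q)=\mathbb E\,\Phi(\eta,\mathbf q)-\alpha E^\perp,\qquad \Phi(\eta,\mathbf q)=\phi(1,q)-\alpha[\mathrm{Ent}(\eta+\mathbf q)-\mathrm{Ent}(\eta)].\tag{S6}$$

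Here $E^\perp\ge0$ is the conditional entropy of the label, integrated over the singular part of $Q$. Direct calculation gives $\Phi(\eta,qe_y)=W(\eta_y,q)$. By concavity of entropy, for every $\theta\ge0$,

$$\begin{aligned}
J(Q)&\le\mathbb E\sum_y\gamma_yW(\eta_y,q)\le\mathbb E\max_y\psi(\theta_y,\eta_y)+\theta\cdot\mathbb E\mathbf q\\
&\le\mathbb E\max_y\psi(\theta_y,\eta_y)+\theta\cdot\pi=:D(\theta).
\end{aligned}\tag{S7}$$

Entropy is strictly concave on a simplex, and $\max_y\psi>0$. Hence equality holds throughout exactly under conditions 1–3. It remains to show that $J^*=\sup J$ is attained and equals $D(\theta)$ for some $\theta$.

Let $F(\mu)=\sup\{\mathbb E\Phi(\eta,\mathbf q):\mathbb E\mathbf q\le\mu\}$. Missing class masses can be put on $K$ distinct points at no cost, so $F(\pi)=J^*$. The function $\Psi(x,\mathbf q)=\max_{0\le\mathbf q'\le\mathbf q}\Phi(\eta(x),\mathbf q')$ is continuous and nondecreasing in $\mathbf q$, and lies between $0$ and $\phi(1,q)=o(q)$. The existence theorem, followed by a measurable choice of $\mathbf q'$, shows that $F(\pi)$ is attained.

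The function $F$ is finite and nondecreasing, and it is concave by purification. Let $\theta\ge0$ be a supergradient at $\pi$. Every integrable $\mathbf q$ then satisfies

$$\mathbb E[\Phi(\eta,\mathbf q)-\theta\cdot\mathbf q]\le J^*-\theta\cdot\pi.$$

At each $x$, choose the best vector $qe_y$ with $q$ among the first $n$ nonnegative rationals, listed starting from $0$. Monotone convergence gives $D(\theta)\le J^*$. □

**Conventions.** For an optimal generator, we write $f=f_g$, $t=\eta_f(x)$ and $u=\max_y\eta_y(x)$, and we discard the null set in condition 2. Let $b(x)$ be a Bayes label, with $b=f$ where $t=u$. Then $\epsilon_r(f)=\mathbb E[1-t]$, and $t<u$ implies $t+u\le1$.

For $\alpha\ge1$ we have $t>0$ and

$$0\le\theta_y\le1\quad\text{for all }y.\tag{S8}$$

Indeed, if $\theta_y>1$, then Eq. (S2) gives $q<\eta_y$ on $\{f=y\}$, contradicting condition 3.

### S1.3 Proof of Theorem 4.2

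*Proof.* Put $\ell_z(A,B)=-A\log(1-z)-B\log z$. Its infimum over $z\in(0,1)$ is $\phi(A,B)$, attained at $z=B/(A+B)$ when $A,B>0$. For a randomized classifier $\gamma$, define

$$\begin{aligned}
A_y&=\mathbb E[\gamma_y\eta_y;h=y],& B_y&=Q(\text{label }y,\ h=y),\\
A_y'&=\mathbb E[\gamma_y\eta_y;h\ne y],& B_y'&=Q(\text{label }y,\ h\ne y).
\end{aligned}$$

Thus $B_y+B_y'=\pi_y$ and $\sum_yB_y'=\epsilon_g(h)$.

**Step 1: the discriminators produce a classifier.** Fix $s\in\mathcal S(c,h)$. On synthetic data, $\log(1-s)-\log c_y\ge\log z_y(x)$.

For real data, fix $x$ and let $j$ attain the maximum defining $s$. The numbers $c_y/s$ for $y\ne j$, together with $(1-z_j(x))c_j/s$, sum to one. Gibbs' inequality gives

$$\log s-\sum_y\eta_y\log c_y\ge\mathrm{Ent}(\eta)+\eta_j\log(1-z_j(x)).$$

Integrate both inequalities and use $V^*=\mathbb E\,\mathrm{Ent}(\eta)-J^*$. For all $z,z'$ we obtain

$$J^*-\Delta\le\max_\gamma\sum_y\big[\ell_{z_y}(A_y,B_y)+\ell_{z_y'}(A_y',B_y')\big].$$

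The sum is convex in $(z,z')$ and affine in $(A,A')$. The latter ranges over a convex set, which is compact by weak-* compactness of the set of randomized classifiers. Sion's minimax theorem [18] yields a single $\gamma$ with

$$J^*-\Delta\le\sum_y[\phi(A_y,B_y)+\phi(A_y',B_y')].\tag{S9}$$

Let $S_y=(A_y+A_y')/\pi_y$ be its recalls and $e=\sum_y\pi_y(1-S_y)$ its risk.

**Step 2: this classifier has small risk.** The recalls $R$ of any randomized classifier satisfy

$$\sum_y\pi_yG(R_y)\le J^*.\tag{S10}$$

To see this, purify the classifier to a labeling $f$ with the same recalls. Use label $y$ with density $\eta_y/R_y$ on $\{f=y\}$, or an atom if $R_y=0$. By homogeneity of $\phi$, this generator has $J=\sum_y\pi_yG(R_y)$.

In particular, $\Delta_1=J^*-\sum_y\pi_yG(S_y)$ is nonnegative. Let $R^*$ be the Bayes recalls and let $0<\xi<1$. Dropping the index $y$, concavity gives

$$\begin{aligned}
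G((1-\xi)S+\xi R^*)-G(S)
&\ge R^*\big[G(S+\xi(1-S))-G(S)\big]-(1-R^*)\big[G(S)-G((1-\xi)S)\big]\\
&\ge\xi R^*(1-S)-\tfrac\xi{1-\xi}(1-R^*)\,SG'(S)\\
&\ge\xi(1-S)-\tfrac\xi{1-\xi}\rho_1(1-R^*).
\end{aligned}$$

The second line uses $G'\ge1$ on $(0,1]$ and the monotonicity of $aG'(a)$, read as $0$ at $a=0$. The third uses $1-S+SG'(S)\le\rho_1$.

Sum with weights $\pi_y$ and apply Eq. (S10) to $(1-\xi)S+\xi R^*$. This gives $e\le\rho_1\epsilon^*/(1-\xi)+\Delta_1/\xi$. Optimizing $\xi$,

$$\sqrt e\le\sqrt{\rho_1\epsilon^*}+\sqrt{\Delta_1}.\tag{S11}$$

**Step 3: passing to $h$.** Let

$$d_y=\phi(A_y+A_y',\pi_y)-\phi(A_y,B_y)-\phi(A_y',B_y')\ge0,\qquad\Delta_2=\sum_yd_y.$$

Eq. (S9) says that $\Delta_1+\Delta_2\le\Delta$.

Suppose that $A_y'>B_y'$, and put $z=1/(1+S_y)\in[\frac12,1)$. Then $\phi(A_y+A_y',\pi_y)=\ell_z(A_y,B_y)+\ell_z(A_y',B_y')$. The last term increases in $z$ on $[\frac12,1)$, so

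$$d_y\ge\ell_{1/2}(A_y',B_y')-\phi(A_y',B_y')\ge\Big(\sqrt{A_y'}-\sqrt{B_y'}\Big)^2.$$

Hence $\sqrt{A_y'}\le\sqrt{B_y'}+\sqrt{d_y}$ in all cases. By Minkowski's inequality,

$$\Big(\sum_yA_y'\Big)^{1/2}\le\sqrt{\epsilon_g(h)}+\sqrt{\Delta_2}.\tag{S12}$$

Finally, $\epsilon_r(h)\le1-\sum_yA_y=e+\sum_yA_y'$. Minkowski's inequality applied to Eqs. (S11) and (S12) gives Eq. (7).

**Sharpness.** At $\alpha=1$, the equation in Theorem 4.3(c) reads $G'(a)=(1-t)/t$, with $a=t/q_\alpha(t)$. As $t$ ranges over $(0,\frac12)$, $a$ ranges over $(0,1)$. The fraction in Eq. (8) equals $aG'(a)-a$, so $\rho_{\rm bin}(1)=\rho_1$. Together with Eq. (7), this also proves $\rho(1)=\rho_1$.

For the other coefficients take $\epsilon^*=0$, so that $J^*=2$. The optimal generator $Q=P$ has $\epsilon_r=\epsilon_g$, which settles the coefficient of $\epsilon_g$. Next, delete a region holding a fraction $\delta$ of each class, renormalize, and let $h$ err exactly on that region. Then $\epsilon_g(h)=0$, $\epsilon_r(h)=\delta$, and $V(Q)-V^*=2-G(1-\delta)=\delta+O(\delta^2)$. □

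### S1.4 Proof of Proposition 4.4

*Proof.* Put $\bar\alpha=\min\{1,\alpha\}$, and let $H^2=2-2\sum_y\mathbb E\sqrt{\eta_yq_y}$. Thus $H$ is the $L^2$ distance between the square-root densities of $P$ and $Q$. We have

$$W(t,q)\le\bar\alpha\phi(t,q)+(1-\bar\alpha)(1+q),\qquad\gamma_y\phi(\eta_y,q)=\phi(\gamma_y\eta_y,q_y)\le2\sqrt{\eta_yq_y}.$$

Eq. (S7) therefore gives $J(Q)\le2-\bar\alpha H^2$. We now bound $J^*$ from below.

If $\alpha\le1$, take $q=1$ and purify the randomized labeling $\eta$, preserving the integrals of $1$ and each $G(\eta_y)$. The function $aG(a)$ is convex, with tangent $3a-1$ at $a=1$. Hence

$$J^*\ge\alpha\,\mathbb E\sum_y\eta_yG(\eta_y)+2(1-\alpha)\ge\alpha\,\mathbb E[3u-1]+2(1-\alpha)=2-3\alpha\epsilon^*.$$

If $\alpha\ge1$, use the Bayes labels with $q=u$, and put the missing mass on atoms. Since $W(u,u)\ge2\alpha u-(\alpha-1)(1+u)$, we get $J^*\ge2-(1+\alpha)\epsilon^*$.

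In both cases $H$ is at most the last square root in Eq. (9). The triangle inequality on the event $\{h(x)\ne y\}$ proves Eq. (9).

For Eq. (10), Eqs. (S5), (S3) and (S8) give $q\ge q(\theta_b,u)\ge u^\alpha/2$. As $u\ge1/K$, we have $t\le2K^{\alpha-1}q$. Now use $\epsilon_r(h)\le\epsilon_r(f)+\mathbb E[t;h\ne f]$. □

### S1.5 Proof of Theorem 4.3

#### S1.5.1 Part (a)

For $\alpha\le2$, apply Eq. (9) to $h=f$.

For $\alpha\ge2$, we show that $1-t\le2(1-u)$ pointwise. If this fails, then $t<u$, so $t+u\le1$. It follows that $u>2t$ and $t<\frac13$. Eq. (S2) gives $q\le t$. Then Eqs. (S1), (S4) and (S8) give

$$\frac32<\frac{u+q}{t+q}\le2^{1/\alpha}\le\sqrt2,$$

a contradiction. □

#### S1.5.2 Part (b)

All implied constants below are absolute. For $\alpha<1$ we have $\psi(0,\cdot)=\infty$, so every $\theta_y$ is positive. Hence $\mathbb E[q;f=y]=\pi_y$ and $\mathbb Eq=1$.

**The density is close to one.** Put $w_y=(\theta_y-\theta_{\min})/\alpha$. Eq. (S4), applied against the class with the smallest $\theta_y$ and against $b$, gives

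$$w_f\le G(t/q),\qquad w_b-w_f\ge G(u/q)-G(t/q).\tag{S13}$$

Each set $\{f=y\}$ contains a point with $q\ge t$, so $0\le w_y\le2$. Eq. (4) gives $\theta_f\le\log(1+1/q)\le\theta_f/(1-\alpha)$. Both $q\ge1$ and $q\le1$ occur. Therefore $\theta_y=1+O(\alpha)$ for every $y$, and $q=1+O(\alpha)$ uniformly.

**Lower bound.** Take $\eta\equiv(1-\delta,\delta)$. Then $X_r(f=2)=\delta(1+O(\alpha))$, so $\epsilon_r(f)/\epsilon^*=1+(1-2\delta)(1+O(\alpha))$. Let $\delta\to0$.

**Upper bound.** Define $N(w)=\min\{1,\max\{0,w-\frac5{12}\}\}$.

*Claim.* Suppose that $0\le t\le u\le1-t$, $0\le w\le G(t)$ and $w'\ge w+G(u)-G(t)$. Then

$$Z:=(1-N(w))(1-u-t)+(N(w')-N(w))\,u\ge u-2t.$$

To prove it, use $\log3\ge\frac{19}{12}$. The tangent of $G$ at $\frac13$ gives $G(t)\le\frac5{12}+2t$, so $N(w)\le2t$. The chord on $[\frac12,1]$ gives $G(u)\ge\frac34+\frac54u$ there. There are three cases.

- If $u\le\frac12$, then $Z\ge(1-2t)(\frac12-t)\ge u-2t$.
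- If $N(w')=1$, then $Z\ge(1-2t)(1-t)\ge1-3t\ge u-2t$.
- Otherwise $N(w')-N(w)\ge w'-\frac5{12}-w\ge\frac54u-\frac1{12}-2t$, and expanding gives
$$Z-(u-2t)\ge2\big(t-\tfrac14\big)^2+\tfrac54\big(u-\tfrac56\big)^2+\tfrac1{144}>0.$$

This proves the claim. Put $N_y=N(w_y)$. We deduce the pointwise inequality

$$\sum_yN_y\eta_y-N_f\ge(1-t)-2(1-u)-O(\alpha)(1-t).\tag{S14}$$

If $t=u$, the left side is at least $-(1-t)$, which suffices. If $t<u$, it is at least $N_bu-N_f(1-t)$, which equals $Z-(1-u-t)$ evaluated at $(w,w')=(w_f,w_b)$. Since $aG'(a)$ is bounded, $G(a/q)=G(a)+O(\alpha)$. By Eq. (S13), the claim applies after changing $w_f$ and $w_b$ by $O(\alpha)$. As $N$ is Lipschitz and $1-t\ge\frac12$, Eq. (S14) follows.

It remains to bound the mean of the left side of Eq. (S14). Put $N_0=N((1-\theta_{\min})/\alpha)$. The class constraints give

$$\mathbb E\Big[\sum_yN_y\eta_y-N_f\Big]=\mathbb E[(N_f-N_0)(q-1)].$$

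Let $\bar q=1/(2^{\theta_f}-1)$. Considering $\theta_f\ge1$ and $\theta_f\le1$ shows that $(N_f-N_0)(\bar q-1)\le0$. By Eq. (4),

$$\log(1+1/q)-\log(1+1/\bar q)=\alpha\log\frac{1+q}{t+q},$$

so $|q-\bar q|=O(\alpha)(1-t)$. The mean is therefore at most $O(\alpha)\epsilon_r(f)$. Integrating Eq. (S14) gives $\epsilon_r(f)-2\epsilon^*\le O(\alpha)\epsilon_r(f)$. □

#### S1.5.3 Part (c)

Let $\kappa$ be the supremum in Eq. (8).

**Upper bound.** Order the classes so that $\theta_2\le\theta_1\le1$. By Eq. (S4), $t<u$ forces $f=2$. The excess risk is thus $\mathbb E[1-2t;M]$, where $M=\{f=2,\ t<\frac12\}$. On $M$ we have $\psi(\theta_2,t)\ge\psi(1,1-t)$. So $q\ge q_\alpha(t)$ there, and

$$1-2t\le\kappa\max\{t,q\}\quad\text{on }M.\tag{S15}$$

Suppose first that $q\ge t$ throughout $\{f=2\}$. Since $\mathbb E[q;f=2]\le\pi_2=\mathbb E\eta_2$,

$$\mathbb E[q;M]\le\mathbb E[t;M]+\mathbb E[\eta_2;f=1]\le\epsilon^*.$$

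By Eq. (S15), the excess risk is at most $\kappa\epsilon^*$.

Otherwise, some point of $\{f=2\}$ has $q<t$. Call its posterior $t_0$. By Eq. (S2), $q<t$ at all points of $M$ with $t\le t_0$, so $1-2t\le\kappa t$ there. If $M$ has a point with $t>t_0$, then the chosen point lies in $M$, and $1-2t\le1-2t_0\le\kappa t_0\le\kappa t$. The excess risk is at most $\kappa\,\mathbb E[t;M]\le\kappa\epsilon^*$.

**Lower bound.** Fix $t_0$ with $q_\alpha(t_0)=q(\theta,t_0)<\infty$. Let $t\downarrow t_0$, and let $\theta_1\uparrow1$ fast enough that $\psi(\theta,t)>\psi(\theta_1,1-t)$. Choose $\theta_2\in(\theta,\theta_1)$ with $\psi(\theta_2,t)=\psi(\theta_1,1-t)$. Put

$$(p_1,p_2)=(1-t,t),\qquad q_y=q(\theta_y,p_y),\qquad m_2=\min\{1,t/q_2\},\qquad m_1=1-m_2.$$

We have $\limsup q_2\le q_\alpha(t_0)$, so $m_2$ stays bounded away from zero. Also $q_1\to q(1,1-t_0)\le1-t_0$ by Eq. (S2). Hence eventually $m_yq_y\le p_y$ for both classes.

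Let $X_r$ be uniform on three intervals. The first has length $1$ and posterior $(p_1,p_2)$, and a fraction $m_y$ of it receives label $y$. For $y=1,2$, a further interval has $\eta_y=1$, label $y$, and length

$$\frac{p_y-m_yq_y}{q(\theta_y,1)-1}.$$

The denominator is positive because $0<\theta_y<1$. With the densities of Theorem 4.1, these lengths give condition 3, and conditions 1 and 2 hold by construction. So the generator is optimal, and

$$\frac{\epsilon_r(f)}{\epsilon^*}=1+\frac{m_2(1-2t)}t=1+\frac{1-2t}{\max\{t,q_2\}}.$$

Take the limit and then the supremum over $t_0$. □

#### S1.5.4 Part (d)

For $\alpha\ge3$ and $0<t\le\frac12$, Eq. (S2) gives $q(0,t)<t$. Thus $\psi(0,t)-\psi(1,1-t)$ is continuous and strictly increasing on $[0,\frac12]$. It is negative at $0$ and positive at $\frac12$, so $t_\alpha$ exists and is unique. Taking $t=t_\alpha$ in Eq. (8) gives $\rho(\alpha)\ge(1-t_\alpha)/t_\alpha$.

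For the converse, it suffices to show that $(1-t)/(1-u)\le(1-t_\alpha)/t_\alpha$ wherever $t<u$. If $t\ge t_\alpha$, this follows from $1-u\ge t$.

Suppose that $t<t_\alpha$. For $0<v\le\psi(0,t_\alpha)$, define $T(v)<U(v)$ by $\psi(0,T)=\psi(1,U)=v$. By Eq. (S5), $q(0,T)/T\ge q(1,U)/U$. The formula for $\partial_t\psi$ then gives $T'\le U'$. Consequently

$$\frac{1-T}{1-U}=1+\frac{U-T}{1-U}$$

is nondecreasing in $v$, with final value $(1-t_\alpha)/t_\alpha$. Take $v=\psi(0,t)$. Condition 2 and Eq. (S8) give $\psi(1,u)\le v$, so $u\le U(v)$, as required.

Finally, put $t=t_\alpha$, $u=1-t_\alpha$ and $q=q(0,t)$. Applying Eq. (S4) in both directions, together with Eq. (S1), gives

$$\frac{u+q}{t+q}\le2^{1/\alpha}\le\frac ut.$$

Hence $0\le u/t-2^{1/\alpha}\le(2^{1/\alpha}-1)\,q/t$. Since $q\le t\le\frac12$, Eq. (S3) gives $q/t\le2(2/3)^{\alpha-1}$. As $2^{1/\alpha}-1<\frac13$, the difference is at most $(2/3)^\alpha$. □
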